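# Gaussian Particle Flow without Weight Degeneracy for High-Dimensional Random Polynomial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle flows are meant to stop importance weights from collapsing when observations are numerous and accurate. We prove that a modified Gaussian flow does so for a class of strongly nonlinear models. The observation function consists of $m$ independent Gaussian (Kostlan) homogeneous polynomials of common degree $p\ge2$ in $n+1$ variables. The noise is isotropic Gaussian, and the prior is rotation invariant. Suppose that the data are generated by the model and $m\le(1-\varepsilon)n(p-1)/(2p-1)$. For large $n$, the number of particles needed for a given expected total variation error is then bounded independently of the dimension, the degree and the noise level. The expectation includes the polynomials. The result persists for an exactly weighted Euler scheme, with a number of steps polynomial in $n$, $p$ and the signal-to-noise ratio. For fixed $p$, the flow also gives asymptotically uniform samples from the real zero set of the polynomials on the sphere. This takes polynomially many steps in total when $m\le n-n/\log n$, and $\exp(O(\sqrt n\log n))$ steps for every $m\le n$.

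## 1 Introduction

When an importance sampler draws from the prior, each informative observation adds to the variance of its log-weights. The number of particles must then grow exponentially with the number of observations (Bengtsson et al., 2008). Particle flows respond by moving the particles as the likelihood is introduced (Daum and Huang, 2008; Reich, 2011).

Exact flows are seldom available. Bunch and Godsill (2016) applied the linear Gaussian flow to a linearisation at each particle, and corrected the error with importance weights. Related weighted flows appear in Vaikuntanathan and Jarzynski (2008), Li and Coates (2017) and Heng et al. (2021). In the experiments of Bunch and Godsill, the gain was greatest when accurate observations confined the state to a curved set. This raises the question of whether a flow computed from local derivatives can keep its weights under control when the dimension and codimension of that set both grow.

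Familiar guarantees for particle methods in high dimension rest on linearity (Taghvaei and Mehta, 2021), product structure (Beskos et al., 2014) or spatial decay of correlations (Rebeschini and van Handel, 2015). The low-noise filters of Zhumekenov et al. (2026) use linear observations.

The closest results without such structure concern mean-field random models. Stochastic localisation gives samplers for spin glasses (El Alaoui et al., 2022) and for spiked and linear models (Montanari and Wu, 2023). Huang et al. (2024) obtain total variation guarantees for spherical spin glasses. Davies et al. (2026) and Lee et al. (2026) combine localisation with Jarzynski weights for the Sherrington–Kirkpatrick model.

Random nonlinear observations (Fyodorov, 2019) give a different kind of target. The log-likelihood is a sum of squares of Gaussian fields, and its curvature is unbounded as the noise vanishes. Montanari and Subag (2024) find a zero of $n-O(\sqrt{n\log n})$ random homogeneous equations in polynomial time, but do not control its distribution. The sampler of Breiding and Marigliano (2020) controls the distribution, but solves systems with Bézout number $p^m$.

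In this paper we modify the Gaussian flow for observations given by independent Gaussian homogeneous polynomials of common degree $p\ge2$. The main change is to fix the trace of the local covariance matrix. Together with a Hessian correction, this makes the large terms of the weight equation cancel. When $m$ is below an explicit multiple of $n$ and the data are typical, the log-weights are of order one in probability, uniformly in the dimension, degree and noise level. No MCMC moves, intermediate resampling or estimates of a posterior mean are used. We know of no earlier guarantee of this kind for a particle flow with proportionally many nonlinear observations that each depend on the whole state.

Section 2 reduces the study of the weights to a calculation at a single point. Section 3 defines the flow and bounds its weights. Section 4 treats Gaussian priors and uniform sampling from random real varieties. The longer proofs are in the appendices.

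## 2 Importance Sampling with a Random Observation Function

Let $x$ have the uniform prior $\nu$ on the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$, and let $y\sim\mathcal N(\psi(x),\sigma^2I_m)$. The smooth function $\psi$ is drawn from a law $\mathbb P$, independently of $x$, and is known to the sampler. Put $T=\sigma^{-2}$. We replace the usual pseudo-time $\lambda\in[0,1]$ by $t=\lambda T$.

### 2.1 Particle Flow Weights

For fixed $y$, define probability measures on pairs $(\psi,x)$ by

$$Q_0=\mathbb P\otimes\nu,\qquad Q_t=\ell_tQ_0,\qquad \ell_t(x)=\frac{e^{-t|\psi(x)-y|^2/2}}{\int e^{-t|\psi-y|^2/2}\,dQ_0}.\tag{1}$$

Thus $Q_T$ is the law of $(\psi,x)$ given $y$, and conditioning it on $\psi$ gives the posterior $\pi$. This is the *planted* measure of spin glass theory.

Let $\Phi_t$ be the flow of a smooth tangent vector field $v_t$, which may depend on $\psi$. We also let it act on pairs, leaving $\psi$ fixed. A particle $x_t=\Phi_t(x_0)$ with $x_0\sim\nu$ has the exact weight $w_t=\ell_t(x_t)\det D\Phi_t(x_0)$. As in Bunch and Godsill (2016),

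$$\frac{d}{dt}\log w_t=f_t(x_t),\qquad f_t=\partial_t\log\ell_t+v_t\cdot\nabla\log\ell_t+\operatorname{div}v_t.\tag{2}$$

We call $f_t$ the *residual* and write $w=w_T$. The *proposal law* of $(\psi,x_0)$ is $Q_0$, and its *target law* is $wQ_0$.

### 2.2 From the Residual to the Weights

The actual law of $(\psi,x_t)$ is intractable, but it suffices to study the residual under $Q_t$. Cruzeiro (1983) used a related principle for flows on Wiener space. We write $\|\cdot\|_q$ for the norm of $L^q(Q_t)$.

**Theorem 2.1.** *Suppose that $\|f_t\|_q\le k(t)\sqrt q$ for $0<t\le T$ and $2\le q\le q_*$. Let $K=3+2\int_0^Tk$, and assume $q_*\ge16K^2$. Under both the proposal and the target law,*

$$\Pr(|\log w|>L)\le2e^{-L^2/(16K^2)}+2e^{-q_*/4}\qquad(L\ge2K^2).\tag{3}$$

The proof is in appendix A.

### 2.3 Resampling

Tail bounds on the log-weight control the sample size (compare Chatterjee and Diaconis, 2018).

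**Proposition 2.2.** *Draw $\psi$ from its target marginal. Generate $N$ independent particles and select one with probability proportional to its weight. Its conditional law $\pi^N$ satisfies, for every $a>0$,*

$$\mathbb E\|\pi^N-\pi\|_{\rm TV}\le (wQ_0)(w>a)+a/N.$$

**Proof.** The target marginal of $\psi$ has density $Z=\int w\,d\nu$. Put $\tilde w=w/Z$. By Jensen's inequality, $d\pi^N/d\pi\ge N/(\tilde w+N-1)\ge1-\tilde w/N$. The expected distance is therefore at most the target mean of $\min\{1,w/(NZ)\}$. The target mean of $1/Z$ is at most one. ∎

The proof applies equally when particles carry auxiliary variables.

## 3 Sampling with a Trace-Normalised Gaussian Flow

### 3.1 Random Polynomial Observations

**Model 3.1.** *The components $\psi_1,\dots,\psi_m$ are independent centred Gaussian homogeneous polynomials of degree $p\ge2$, with $\mathbb E\,\psi_i(x)\psi_i(x')=(x\cdot x')^p$.*

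This is the Kostlan ensemble. Set

$$s=1+t,\qquad\theta=t/s,\qquad\beta=\theta y,\qquad b=\sqrt{p/(p-1)}\,\beta.$$

Then

$$\ell_t(x)=s^{m/2}\exp\{\theta|y|^2/2-t|\psi(x)-y|^2/2\}.\tag{4}$$

Restrict the Euclidean derivatives at $x$ to the tangent space $x^\perp$, and normalise them as

$$D\psi_i=\sqrt p\,W_i,\qquad D^2\psi_i=\sqrt{p(p-1)}\,B_i,\qquad D^3\psi_i=\sqrt{p(p-1)(p-2)}\,\Theta_i,$$

with $\Theta_i=0$ if $p=2$. Let $W$ be the $m\times n$ matrix with rows $W_i^T$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Under $\mathbb P$, the value and these three derivatives are independent, as one sees by differentiating the covariance. The factor $\ell_t$ changes only the law of the value. Hence, under $Q_t$ and given $x$, the following are independent:

- the vector $\xi=\sqrt s\,(\psi(x)-\beta)$ and the matrix $W$, which have independent standard normal entries;
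- the centred Gaussian matrices $B_i$, with $\operatorname{Var}\operatorname{tr}(AB_i)=2\|A\|_F^2$ for symmetric $A$;
- the centred Gaussian tensors $\Theta_i$, with $\operatorname{Var}\langle\Theta_i,A\rangle\le6\|A\|_F^2$.

### 3.2 The Flow

On $x^\perp$, define

$$M=tW^TW-\sum_ib_iB_i,\qquad P=(\kappa I+M)^{-1},\tag{5}$$

where $\kappa$ is the unique number for which $P$ is positive definite and $\operatorname{tr}P=1$. It exists because the trace decreases from $\infty$ to $0$ as $\kappa$ ranges over $(-\lambda_{\min}(M),\infty)$. The *trace-normalised Gaussian flow* is

$$\frac{dx}{dt}=v_t(x)=\frac1{\sqrt p}\,PW^T\Big[(y-\beta)-\tfrac12(\psi(x)-\beta)\Big].\tag{6}$$

For comparison, the deterministic drift of Bunch and Godsill for a linear model is $P_\lambda H^TR^{-1}[(y-Hm_\lambda)-\frac12H(x-m_\lambda)]$. In (6), $\beta$ replaces the predicted observation $Hm_\lambda$, and (5) replaces the covariance $P_\lambda$.

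Write $\bar P=P^2/\operatorname{tr}P^2$. Implicit differentiation gives

$$d\kappa=-\operatorname{tr}(\bar P\,dM),\qquad dP=-P\,dM\,P+P^2\operatorname{tr}(\bar P\,dM).\tag{7}$$

We always have $\|P\|\le1$ and $\operatorname{tr}P^2\ge1/n$. The field (6) is smooth on the whole sphere, so $\Phi_t$ is a diffeomorphism for every $\psi$.

Let $u$ be the bracket in (6), and set

$$z=PW^Tu,\qquad S=I-tWPW^T,\qquad X=\operatorname{tr}(WPW^T)-m/s,$$

$$a_i=\sqrt{1-1/p}\,\big(\operatorname{tr}(PB_i)-b_i\big).$$

For a symmetric matrix $A$ and a vector $e$, put

$$\Gamma(A,e)=t\sqrt{1-1/p}\sum_iW_i^TAB_ie-(t\psi-\beta)^TWAe,$$

$$\Xi(A,e)=\sqrt{1-2/p}\sum_ib_i\langle\Theta_i,A\otimes e\rangle.$$

**Proposition 3.2.** *The residual of (6) is*

$$f_t=(Su)\cdot a-\tfrac12X-\Gamma(P,z)+\Xi(P,z)+2\Gamma(\bar P,Pz)-\Xi(\bar P,Pz).\tag{8}$$

The proof is in appendix B. Individual terms of (2) can have size $n$ and fluctuations of size $\sqrt n$. We show next that each term left in (8) is of order at most one.

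### 3.3 Performance Characterisation

For fixed $\varepsilon\in(0,1)$, consider the condition

$$1\le m\le(1-\varepsilon)n,\qquad\frac{1}{(1+\sigma^2)^2}\Big(m+\frac p{p-1}|y|^2\Big)\le(1-\varepsilon)n.\tag{9}$$

For $y=0$ this reduces to $1\le m\le(1-\varepsilon)n$. Whenever (9) is assumed, the positive constants $c,C$ and the meaning of "large $n$" depend only on $\varepsilon$.

**Theorem 3.3.** *Consider model 3.1 and the flow (6), with $0<t\le T$.*

*(a) Under (9), for large $n$ and $2\le q\le cn/\log n$,*

$$\|f_t\|_q\le C\sqrt q\,\Big(s^{-3/2}+\frac{|y|}{s^2\sqrt n}\Big).$$

*(b) If $y=0$ and $\delta=n-m$, then for $2\le q\le\delta/8$ and an absolute constant $C$,*

$$\|f_t\|_q\le C\sqrt{q/t}\,\min\{1,n/(\delta t)\}.$$

The proof is in appendices C–E. Our main result follows.

**Theorem 3.4.** *Consider model 3.1 and the flow (6), with any $p\ge2$, $\sigma>0$ and $y$ satisfying (9). For large $n$, under both the proposal and the target law,*

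$$\Pr(|\log w|>L)\le Ce^{-cL^2}+Ce^{-cn/\log n}\qquad(L\ge0).\tag{10}$$

*Moreover, for each $\eta>0$ there are $c',n'>0$, depending only on $\varepsilon$ and $\eta$, such that $N\le e^{\sqrt n}$ independent particles have effective sample size*

$$\Big(\sum_jw^{(j)}\Big)^2\Big/\sum_j(w^{(j)})^2\ge c'N$$

*with probability at least $1-\eta$ when $n\ge n'$. Here $\psi$ may be drawn from $\mathbb P$ or from its law given $y$.*

**Proof.** The bracket in theorem 3.3(a) has integral at most $2+|y|/((1+\sigma^2)\sqrt n)\le3$. Theorem 2.1 then gives (10).

Let $\psi\sim\mathbb P$. By (10), all $N$ log-weights lie in $[-n^{1/3},n^{1/3}]$ with probability tending to one, and $\mathbb E[w^2;|\log w|\le n^{1/3}]\le C$. Markov's inequality shows that, with arbitrarily high probability, $\sum_j(w^{(j)})^2=O(N)$ and half the weights exceed a positive constant.

The set of $\psi$ with conditional failure probability above $\eta/2$ can thus be given arbitrarily small $\mathbb P$-measure. This set is invariant under the flow, so its $Q_T$-measure is also small, by (12) in appendix A. ∎

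By contrast, a particle left at its prior position has log-weight $\log\ell_T$. By (4), its target mean is at least $\frac m2(\log(1+T)-\frac T{1+T})$. This grows linearly in $m$ and diverges as $\sigma\to0$.

### 3.4 Numerical Integration

Divide $\lambda\in[0,1]$ into equal steps of length $\tau$, and update

$$x'=\frac{x+\tau Tv_t(x)}{|x+\tau Tv_t(x)|},\qquad w'=w\,\frac{\ell_{t+\tau T}(x')}{\ell_t(x)}\left|\det\frac{\partial x'}{\partial x}\right|.\tag{11}$$

The determinant is taken between tangent spaces. A step needs three derivatives of $\psi$, linear algebra, and the solution of the monotone scalar equation for $\kappa$. We count steps, treating these operations as exact.

**Proposition 3.5.** *Suppose that $n\ge2$, $m\le n$ and $|y|\le(1+\sigma^2)\sqrt n$. Let $1/\tau\ge(np(1+T))^{C}$ for a sufficiently large absolute constant $C$. There is a set $\mathcal E$ of observation functions, of probability at least $1-e^{-n}$ under each $Q_t$, on which every step is a diffeomorphism and the weights (11) are exact. If the flow (6) satisfies the hypotheses of theorem 2.1, then (3) holds for these weights, with the event restricted to $\mathcal E$.*

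The proof is in appendix F. Theorem 3.4 therefore also holds for (11). For the analysis we leave particles unmoved, with weight $\ell_T$, when $\psi\notin\mathcal E$. The algorithm need not test this condition, since ignoring it changes the outcome with probability at most $e^{-n}$.

## 4 Applications

### 4.1 Gaussian Priors and Data Generated by the Model

Now let $x\in\mathbb R^{n+1}$ have any rotation-invariant prior without an atom at zero, such as $\mathcal N(0,I/(n+1))$. Let $\mu$ be the prior law of $\rho=|x|$. Each particle is generated as follows.

1. Draw $\rho$ from the law proportional to $\mathcal N(y\mid0,(\rho^{2p}+\sigma^2)I)\,\mu(d\rho)$.
2. Draw $x_0\sim\nu$ and run (6) with data $y/\rho^p$ and noise level $\sigma/\rho^p$. If these violate (9) with $\varepsilon/2$ in place of $\varepsilon$, use the zero vector field instead.
3. Return $\rho$ times the final position, together with the flow weight.

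**Theorem 4.1.** *Let $\psi$ follow model 3.1, let $x$ have such a prior, and let $y\sim\mathcal N(\psi(x),\sigma^2I)$. Suppose that*

$$1\le m\le(1-\varepsilon)\frac{p-1}{2p-1}\,n.$$

*For large $n$, one particle resampled from $N$ has a law $\pi^N$ satisfying*

$$\mathbb E_{\psi,y}\|\pi^N-\pi\|_{\rm TV}\le\frac{Ce^{C\sqrt{\log N}}}N+Ce^{-cn/\log n}.$$

*The constants depend only on $\varepsilon$. The same holds for (11), with the step size of proposition 3.5 for $T=\rho^{2p}/\sigma^2$.*

**Proof.** Step 1 draws from the law of $\rho$ given $y$, with $\psi$ integrated out. By homogeneity, the law of $(\psi,x/\rho)$ given $(\rho,y)$ is $Q_T$ for the rescaled problem. The flow weight is therefore the joint target density relative to the proposal.

Given $\rho$, the vector $y/\rho^p$ has law $\mathcal N(0,(1+\sigma^2/\rho^{2p})I)$. The left side of the second inequality in (9) is thus at most $m+\frac p{p-1}\chi_m^2$. This is at most $(1-\varepsilon/2)n$ when $\chi^2_m\le m+\varepsilon n/4$, which fails with probability at most $e^{-cn}$.

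So (10) holds under the target law after averaging over $(\rho,y)$. Apply proposition 2.2 with $a=e^{C\sqrt{\log N}}$. ∎

Every ratio $m/n$ bounded below $1/3$ is covered for all degrees. The admissible ratio tends to $1/2$ as $p$ grows.

### 4.2 Uniform Sampling from Random Real Varieties

Let $\psi\sim\mathbb P$ and $\mathcal V=\{x\in\mathbb S^n:\psi(x)=0\}$. The uniform law on $\mathcal V$ is its normalised $(n-m)$-dimensional volume, which is normalised counting measure when $m=n$.

Write $H=\sqrt p\,W$, and let $H^+$ be its pseudo-inverse. The *Newton projection* $\Pi(x)$ is the time-one point of $\dot\gamma=-H^+(\gamma)\psi(x)$ with $\gamma(0)=x$, provided $H$ has full rank along the path. Along this path $\psi$ decreases linearly to zero, so $\Pi(x)\in\mathcal V$. An undefined projection or an empty variety counts as an error.

**Theorem 4.2.** *Fix $p\ge2$ and $k\ge1$ in model 3.1, and let $1\le m\le n$. There is a flow importance sampler whose resampled output $x$ satisfies*

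$$\mathbb E_\psi\big\|\operatorname{Law}(\Pi(x)\mid\psi)-\operatorname{Unif}(\mathcal V)\big\|_{\rm TV}\to0,\qquad\Pr\big(|x-\Pi(x)|\le n^{-k}\big)\to1$$

*as $n\to\infty$, uniformly in $m$. For constants $C_0,C$ depending only on $p$ and $k$, its total number of steps (11) is at most*

$$n^Ce^{Cn/(n-m)}\quad\text{if }n-m\ge C_0\sqrt n,\qquad\text{and}\qquad e^{C\sqrt n\log n}\quad\text{otherwise}.$$

The proof is in appendix G. The cost is polynomial for $m\le n-n/\log n$. This covers every fixed ratio $m/n<1$, while for $m>n$ the variety is almost surely empty.

## 5 Discussion and Conclusions

For model 3.1, under (9), an explicit local flow avoids weight degeneracy in both the high-dimensional and the low-noise limit. It differs from the approximate Gaussian flow of Bunch and Godsill (2016) in three respects:

- The radius is sampled first, and the local covariance of the direction has unit trace.
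- The predicted observation is the deterministic vector $\beta$.
- The local precision includes the Hessian of $\beta\cdot\psi$, and its terms are scaled according to the degree.

A trace-normalised resolvent of a Hessian also appears in Huang et al. (2024), where it corrects an estimate of the mean. Here it is evaluated at the particle and drives the motion.

The guarantees are in probability over the observation function, and do not cover every polynomial map. The exceptional event in (10) means that no bound on the untruncated weight variance is asserted. The number of particles is uniform in the noise level, but our bound on the number of Euler steps is not. We do not claim that the ratio in theorem 4.1 is optimal.

Finally, the cancellation uses homogeneity about the prior mean. The optimal importance density of a general particle filter lacks this property, and extending the flow to that case remains open.

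## Appendix A. Transport of Probability: Proof of Theorem 2.1

For a measurable set $A$ of pairs, let $\alpha(t)=Q_t(\Phi_tA)=\int_Aw_t\,dQ_0$. By (2) and Fubini's theorem, $\alpha$ is absolutely continuous, with $\alpha'=\int_{\Phi_tA}f_t\,dQ_t$. Hölder's inequality gives $|\alpha'|\le k\sqrt q\,\alpha^{1-1/q}$.

Define

$$h(\alpha)=\big(\min\{q_*,\max\{2,\log(1/\alpha)\}\}\big)^{1/2}.$$

Where $2<\log(1/\alpha)<q_*$, the choice $q=\log(1/\alpha)$ gives $|(h\circ\alpha)'|\le ek/2$. Elsewhere this derivative vanishes almost everywhere. Hence

$$|h(\alpha(t_1))-h(\alpha(t_0))|\le2\int_{t_0}^{t_1}k.\tag{12}$$

Over $[0,T]$ the right side is $K-3$. We use only the weaker bound $K-2$, leaving room for discretisation.

Take $A=\{w>e^L\}$ or $A=\{w<e^{-L}\}$. Write the larger of $\alpha(0),\alpha(T)$ as $e^{-j}$, so that the smaller is at most $e^{-j-L}$. If $j\ge q_*/4$, both are at most $e^{-q_*/4}$.

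Otherwise both values of $h$ are at most $\sqrt{q_*}/2+K<\sqrt{q_*}$. The upper truncation is then inactive, and

$$\sqrt{j+L}\le\sqrt j+\sqrt2+K-2\le\sqrt j+K.$$

For $L\ge2K^2$ this gives $j\ge L^2/(16K^2)$. Adding the bounds for the two sets proves (3). ∎

## Appendix B. The Residual: Proof of Proposition 3.2

Euler's identities give $D\psi_i[x]=p\psi_i$ and $D^2\psi_i[x,\cdot]=(p-1)D\psi_i$. A tangent vector $e'$ transported in parallel in the direction $e$ has Euclidean derivative $-(e\cdot e')x$. The covariant derivatives are therefore

$$\nabla_e\psi=\sqrt p\,We,\qquad\nabla_eW_i=\sqrt{p-1}\,B_ie-\sqrt p\,\psi_ie,$$

$$\nabla_eB_i=\sqrt{p-2}\,\Theta_i[e]-\sqrt{p-1}\,(eW_i^T+W_ie^T).$$

With $g=W^T(t\psi-\beta)$, these give

$$\nabla_eM=t\sqrt{p-1}\sum_i(B_ieW_i^T+W_ie^TB_i)-\sqrt{p-2}\sum_ib_i\Theta_i[e]-\sqrt p\,(eg^T+ge^T).$$

Let $(e_j)$ be an orthonormal tangent basis. Then

$$\operatorname{div}v_t=\frac1{\sqrt p}\sum_je_j^TP\Big[\sum_iu_i\nabla_{e_j}W_i+W^T\nabla_{e_j}u-(\nabla_{e_j}M)z-(\nabla_{e_j}\kappa)z\Big].$$

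Put $r=\psi-\beta$. Using $\operatorname{tr}P=1$ and (7), the four contributions are, in order,

$$u\cdot(a-r),\qquad-\tfrac12\operatorname{tr}(WPW^T),$$

$$(t\,r-\beta-t\,a)\cdot Wz-\Gamma(P,z)+\Xi(P,z),\qquad2\Gamma(\bar P,Pz)-\Xi(\bar P,Pz).$$

Since $y-\beta=y/s$ and $t(y-\beta)=\beta$, equation (4) gives

$$\partial_t\log\ell_t=\frac m{2s}+u\cdot r,\qquad v_t\cdot\nabla\log\ell_t=-(t\,r-\beta)\cdot Wz.$$

Add these expressions and use $u-tWz=Su$. ∎

## Appendix C. Gaussian Estimates

Let $G$ be a standard Gaussian vector. Besides Gaussian concentration, we use three known results.

**(G1)** (Pisier, 1986.) For locally Lipschitz $\phi$ and $q\ge2$, $\|\phi(G)-\mathbb E\phi(G)\|_q\le C\sqrt q\,\||\nabla\phi(G)|\|_q$.

**(G2)** (Chen and Dongarra, 2005; see Halko et al., 2011.) For a standard Gaussian $m\times n$ matrix with $\delta=n-m\ge0$, and $j\ge1$,

$$\Pr\big(\|W^+\|\ge je\sqrt n/(\delta+1)\big)\le j^{-(\delta+1)}.$$

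For $m=1$ this follows from the chi-square lower tail.

**(G3)** (Gordon, 1985.) Let $U_{e,o}$ and $U'_{e,o}$ be continuous centred Gaussian processes on a product of compact sets. Suppose the increments of $U$ have variances at most those of $U'$, with equality when $e$ is unchanged. Then $\mathbb E\min_e\max_oU\ge\mathbb E\min_e\max_oU'$.

The next lemma is a standard use of Stein's identity (compare Chatterjee, 2007).

**Lemma C.1.** *Let the function $\phi$ and vector field $F$ be smooth, and of polynomial growth together with their first derivatives. If $\phi=G\cdot F-\operatorname{div}F+\varrho$, then for even $q$,*

$$\|\phi\|_q\le\big(q\|F\cdot\nabla\phi\|_{q/2}\big)^{1/2}+\|\varrho\|_q.$$

**Proof.** Integration by parts gives $\mathbb E\phi^q=(q-1)\mathbb E[\phi^{q-2}F\cdot\nabla\phi]+\mathbb E[\phi^{q-1}\varrho]$. By Hölder's inequality, $\|\phi\|_q^2\le q\|F\cdot\nabla\phi\|_{q/2}+\|\phi\|_q\|\varrho\|_q$. ∎

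Other moments are handled by rounding $q$ up.

We apply the lemma to the field $F=WP$ in the entries of $W$. The growth conditions follow from (7). Since $\partial M/\partial W_{ij}=t(e_jW_i^T+W_ie_j^T)$,

$$\operatorname{div}F=m-t\operatorname{tr}(WPW^T)-t\|WP\|_F^2+2t\|WP^2\|_F^2/\operatorname{tr}P^2.$$

Also $\langle W,F\rangle=\operatorname{tr}(WPW^T)$ and $\|WP^2\|_F^2\le\|WP\|_F^2\operatorname{tr}P^2$. The lemma therefore applies to $\phi=sX$, with

$$|\varrho|\le t\|WP\|_F^2,\qquad F\cdot\nabla X=2\operatorname{tr}(SWP^2W^T)+2t\|WP\|_F^2\frac{\operatorname{tr}(WP^3W^T)}{\operatorname{tr}P^2}.\tag{13}$$

The last formula is (7) applied with $dM=t(PW^TW+W^TWP)$.

## Appendix D. General Data: Proof of Theorem 3.3(a)

Rotate $\mathbb R^m$ so that $y$ points along the first axis. Write $B=B_1$, and let $b$ now denote the scalar $b_1\ge0$. Then $M=tW^TW-bB$. By (9), for all $t\le T$,

$$V:=\theta^2m+b^2\le(1-\varepsilon)n.$$

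Set $Y=\operatorname{tr}(PB)-b$, $\kappa_0=n-\theta m+b^2$ and $\gamma=\varepsilon^2/16$. Taking the trace of $P(\kappa I+M)=I$ gives

$$\kappa=\kappa_0-tX+bY.\tag{14}$$

**Step 1: pointwise bounds.** Define

$$\Lambda_0=1+\sqrt n\,\|W^+\|+\frac{\|W\|+\|B\|+|\xi|}{\sqrt n},\qquad\Lambda=\Lambda_0+n\|P\|.$$

By (G1), (G2) and the usual bounds on expected Gaussian matrix norms, $\|\Lambda_0\|_q\le C$ for $q\le cn$. We write $\lesssim$ for an inequality up to a factor $C\Lambda^C$.

Let $Z=\kappa I-bB$. Positivity of $P^{-1}$ on $\ker W$ gives $\kappa\ge-b\|B\|$, and the trace identity gives $\kappa\le n+b\|B\|$. Thus $\|Z\|\lesssim n$. From $tW^TWP=I-ZP$ we obtain

$$tWP=(W^+)^T(I-ZP),\qquad S=(W^+)^TZPW^T.$$

Using also $\|WP\|\le\|W\|\|P\|$ and $\operatorname{tr}P^2\ge1/n$, we find

$$\|P\|,\|\bar P\|\lesssim\frac1n,\qquad\|WP\|,\|W\bar P\|\lesssim\frac1{s\sqrt n},\qquad\|S\|\lesssim\frac1s.\tag{15}$$

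The corresponding Frobenius norms are larger by a factor of at most $\sqrt n$.

**Step 2: the estimate, given a bound on $P$.** Suppose that at time $t$,

$$\Pr\big(\|P\|>1/(\gamma n)\big)\le2e^{-c_1n},\tag{16}$$

where $c_1=c_1(\varepsilon)$ is fixed in step 4. Since $\|P\|\le1$ always, this gives $\|\Lambda\|_q\le C$ for $q\le cn/\log n$. After decreasing $c$, factors of $\Lambda^C$ can be absorbed by Hölder's inequality.

In (13), we have $|\varrho|\lesssim1/s$ and $|F\cdot\nabla X|\lesssim s^{-3}$. Lemma C.1 gives

$$\|X\|_q\le C\sqrt q\,s^{-2}.\tag{17}$$

Next, $B/\sqrt2$ is standard Gaussian in the space of symmetric matrices. Take $F=\sqrt2P$ in these coordinates. The map $A\mapsto PAP$ has trace $(1+\operatorname{tr}P^2)/2$ on this space, so (7) gives

$$\operatorname{div}F=b\big(1+\operatorname{tr}P^2-2\operatorname{tr}P^4/\operatorname{tr}P^2\big),$$

$$F\cdot\nabla Y=2\operatorname{tr}P^2+2b\big[\operatorname{tr}(BP^3)-\operatorname{tr}(BP^2)\operatorname{tr}(\bar PP)\big].$$

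The lemma applies to $Y$ with $|\varrho|\le b\operatorname{tr}P^2\lesssim n^{-1/2}$ and $|F\cdot\nabla Y|\lesssim1/n$. Hence

$$\|Y\|_q\le C\sqrt{q/n}.\tag{18}$$

Let $k=s^{-3/2}+|y|/(s^2\sqrt n)$. Since $u=y/s-\xi/(2\sqrt s)$, (15) gives

$$|Su|\lesssim\sqrt n\,k,\qquad|Pz|\le|z|\lesssim k,\qquad|t\psi-\beta|\lesssim s\sqrt n.$$

Condition on $(\xi,W,B)$, and let $(A,e)$ be $(P,z)$ or $(\bar P,Pz)$. The terms of (8) other than $X$ are bounded as follows.

- The last term of $\Gamma(A,e)$ has modulus at most $|t\psi-\beta|\|WA\||e|\lesssim k$.
- The $i=1$ term of $\Gamma(A,e)$ has modulus at most $t\|WA\|\|B\||e|\lesssim k$.
- The rest of $\Gamma(A,e)$ is centred Gaussian, with standard deviation at most $\sqrt2\,t\|WA\|_F|e|\lesssim k$.
- The term $\Xi(A,e)$ is centred Gaussian, with standard deviation at most $\sqrt6\,b\|A\|_F|e|\lesssim k$.
- The sum $\sum_{i\ge2}(Su)_ia_i$ is centred Gaussian, with standard deviation at most $\sqrt2\,|Su|\|P\|_F\lesssim k$.
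- Finally, $|(Su)_1a_1|\lesssim\sqrt n\,k|Y|$.

With (17) and (18), these give $\|f_t\|_q\le C\sqrt q\,k$. It remains to prove (16).

**Step 3: the smallest eigenvalue of $M$.** For unit vectors $e\in\mathbb R^n$ and $o\in\mathbb R^m$, let

$$U_{e,o}=2\theta\sqrt m\,o^TWe-b\,e^TBe,\qquad U'_{e,o}=2\theta\sqrt m\,o\cdot G_1+2\sqrt V\,e\cdot G_2,$$

where $G_1,G_2$ are independent standard Gaussian vectors. The hypotheses of (G3) follow from

$$\|oe^T-o'e'^T\|_F^2\le|o-o'|^2+|e-e'|^2,\qquad2\|ee^T-e'e'^T\|_F^2\le4|e-e'|^2,$$

both of which are equalities when $e=e'$. Thus $U_*=\min_e\max_oU_{e,o}$ satisfies

$$\mathbb EU_*\ge2\theta m-2\sqrt n-2\sqrt{nV}.$$

Since $t|We|^2\ge2\theta\sqrt m\,|We|-\theta(1-\theta)m$, it follows that

$$\kappa_0+\lambda_{\min}(M)\ge(\sqrt n-\sqrt V)^2-2\sqrt n+U_*-\mathbb EU_*.$$

The square is at least $4\gamma n$, and $U_*$ is a $2\sqrt n$-Lipschitz function of standard Gaussian variables. For large $n$, the event $\mathcal G=\{\kappa_0I+M\succeq2\gamma nI\}$ therefore has probability at least $1-e^{-cn}$.

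**Step 4: continuity in $t$.** Let

$$R=\min\{1,(\kappa_0-\kappa)_+/(\gamma n)\}.$$

On $\mathcal G\cap\{R<1\}$ we have $\|P\|\le1/(\gamma n)$, so $\Lambda\le\Lambda_0+1/\gamma$. Everywhere, $\Lambda\le\Lambda_0+n$. By (7) and (15), the gradient in the standard Gaussian variables satisfies

$$|\nabla\kappa|\le2t\|W\bar P\|_F+\sqrt2\,b\|\bar P\|_F\lesssim1.$$

Also $\nabla R=0$ almost everywhere on $\{R=1\}$. Hence $|\nabla R|\le Cn^{-1}\Lambda_0^C(1+n^C\mathbf 1_{\mathcal G^c})$.

Take $q=cn/\log n$ with $c$ small. Then (G1) gives $\|R-\mathbb ER\|_q\le C/\sqrt n$, and so

$$\Pr(|R-\mathbb ER|\ge\tfrac12)\le(2C/\sqrt n)^q\le e^{-c_1n}.$$

Decrease $c_1$ so that also $\Pr(\mathcal G^c)\le e^{-c_1n}$. None of this uses step 2.

Suppose $\mathbb ER\le1/2$ at some time. Then $\Pr(R=1)\le e^{-c_1n}$, so (16) holds at that time. Equations (14), (17) and (18) now give $\mathbb E|\kappa-\kappa_0|\le C$, and hence $\mathbb ER\le C/n$.

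For large $n$, therefore, $\mathbb ER$ never lies in $[1/4,1/2]$. It vanishes at $t=0$. It is continuous in $t$ by dominated convergence, since the law of $(W,B)$ does not depend on $t$. So $\mathbb ER<1/4$, and (16) holds, throughout $[0,T]$. ∎

## Appendix E. Zero Data: Proof of Theorem 3.3(b)

Here $b=0$, $\Xi=0$ and $u=-\psi/2=-\xi/(2\sqrt s)$. A singular value decomposition of $W$ gives $\kappa>0$ and

$$S=\kappa(\kappa I+tWW^T)^{-1},\qquad\kappa=\delta+\operatorname{tr}S,$$

$$\operatorname{tr}P^2=\frac{\delta+\operatorname{tr}S^2}{\kappa^2}\le\frac1\kappa,\qquad WP^jW^T=\frac{S^{j-1}(I-S)}{t\kappa^{j-1}}.$$

Put $\Omega=\max\{\delta\|W^+\|^2,\|W^+\|_F^2\}$ and $\eta=\min\{1,2\Omega/t\}$. We may assume that $q$ is even and at most $\delta/4$. Each diagonal entry of $(WW^T)^{-1}$ has the law of $1/\chi^2_{\delta+1}$, whose $L^q$ norm is at most $2/\delta$. With (G2), this gives $\|\Omega\|_q\le Cn/\delta$. Therefore

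$$\|\eta\|_q\le C\min\{1,n/(\delta t)\}.\tag{19}$$

We have $S\preceq I$ and $S\preceq(\kappa/t)(WW^T)^{-1}$. If $\eta<1$, then $\operatorname{tr}S<\kappa/2$, so $\kappa<2\delta$. In all cases,

$$\|S\|\le\eta,\qquad\operatorname{tr}S\le\eta\kappa,\qquad\|WP\|_F^2\le\eta/t.$$

Let $U=\xi^TS\xi/(\eta\kappa)$. Apply (G1) to $|S^{1/2}\xi|$ and use $q\le\kappa$. This shows that the $L^q$ norm of $U$, conditionally on $W$, is at most $C$. Moreover,

$$|Su|^2\le\frac{\eta^2\kappa U}{4s},\qquad|z|^2\le\frac{\eta U}{4st},\qquad\|W\bar P\|_F|Pz|\le\|WP\|_F|z|.$$

Given $(W,\xi)$, the term $(Su)\cdot a$ and the sums over $i$ in the two $\Gamma$ terms are centred Gaussian. Each has standard deviation at most $\eta\sqrt{U/s}$. The remaining parts of the $\Gamma$ terms are $2t|z|^2$ and $2t\,z^T\bar Pz$, each at most $\eta U/s$.

Finally, in (13) we have $|\varrho|\le\eta$ and

$$0\le F\cdot\nabla X=\frac2t\,\frac{\operatorname{tr}(S^2(I-S))}{\delta+\operatorname{tr}S^2}\le\frac{4\eta^2}t.$$

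Lemma C.1 gives $\|X\|_q\le3\sqrt{q/(st)}\,\|\eta\|_q$. Hence $\|f_t\|_q\le C\sqrt{q/t}\,\|\eta\|_q$, and (19) completes the proof. ∎

## Appendix F. Numerical Integration: Proof of Proposition 3.5

Let $\mathcal E=\{\max_i\sup_{\mathbb S^n}|\psi_i|\le10np\}$. On a Euclidean space, a symmetric multilinear form has the same norm as its homogeneous polynomial (Banach, 1938). On the unit ball we therefore have $\|D^j\psi_i\|\le p^j\sup|\psi_i|$.

In particular, the supremum is at most twice the maximum over a $1/(2p)$-net, which can be chosen with at most $(5p)^{n+1}$ points. Under $Q_t$ and given $x$, each value of $\psi_i$ on the net is Gaussian, with variance at most one and mean at most $\sqrt n$ in modulus. Thus

$$Q_t(\mathcal E^c)\le2n(5p)^{n+1}e^{-8n^2p^2}\le e^{-n}.$$

Let $L$ denote a fixed power of $np(1+T)$, which may increase from line to line. We have $T|y|\le(1+T)\sqrt n$. On $\mathcal E$, repeated use of (7) bounds the derivatives of $Tv_{\lambda T}(x)$ in $(\lambda,x)$, up to order three, by $L$. Likewise $|\nabla\log\ell_t|\le L$.

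For $\tau\le1/L$, the Euler map is a local diffeomorphism of the compact simply connected manifold $\mathbb S^n$, and hence a diffeomorphism. The weights are exact by change of variables.

The Euler map and the exact flow over one step agree to first order in $\tau$, so their $C^1$ distance is at most $L\tau^2$. For any set $A\subset\mathcal E\times\mathbb S^n$, the $Q_{t+\tau T}$-measures of its two images therefore agree within a factor $e^{L\tau^2}$.

The function $h$ of appendix A is $1$-Lipschitz in $\log\alpha$. Apply (12) on each step to the current Euler image of $A$, and sum. The total change in $h$ is at most $K-3+L\tau\le K-2$, which is the bound used in appendix A. ∎

## Appendix G. Sampling the Variety: Proof of Theorem 4.2

Take $y=0$ and $T=n^{C_1}$, with $C_1$ large in terms of $p$ and $k$. Let $c_{m,n}=\mathbb E\sqrt{\det WW^T}$ and $J=\sqrt{\det WW^T}/c_{m,n}$. The square root is a product of independent variables $\chi_j$, $n-m<j\le n$. Since $\mathbb E\chi_j\ge j/\sqrt{j+1}$, we have $\mathbb EJ^2\le n+1$. We target the probability measure $\tilde Q=JQ_T$.

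**The weights.** Put $\delta'=\max\{n-m,\lceil C_0\sqrt n\rceil\}$ and $m'=n-\delta'$. Run (11) on the first $m'$ equations, obtaining a weight $w$. The exact weight for $\tilde Q$ is

$$\tilde w=wJ\,(1+T)^{(m-m')/2}\exp\Big(-\frac T2\sum_{i>m'}\psi_i^2\Big),$$

with the extra factors evaluated at the final position.

By theorem 3.3(b), theorem 2.1 applies with $K^2\le Cn/\delta'$ and $q_*=\delta'/8$, provided $C_0$ is large. Under $Q_T$, the marginal of $x$ and the first $m'$ polynomials is the planted measure for those $m'$ equations. Regard $w$ as a function of these variables, and take $L=2K^2+6\log n$. Proposition 3.5 gives $Q_T(w>e^L)=O(n^{-3})$.

By Cauchy–Schwarz, $\tilde Q(w>e^L)=O(1/n)$. Also $\tilde Q(J>n^2)\le(n+1)/n^2$. Proposition 2.2, with

$$N=\lceil n^3e^L(1+T)^{(m-m')/2}\rceil,$$

therefore samples $\tilde Q(\cdot\mid\psi)$ with error $o(1)$ on average under $\tilde Q$. Each particle takes polynomially many steps, which gives the stated cost.

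**The projection.** Let $\mathcal R(d\psi,dx)=\mathbb P(d\psi)\operatorname{vol}_{\mathcal V}(dx)/\mathbb E\operatorname{vol}(\mathcal V)$. The Kac–Rice formula (Azaïs and Wschebor, 2009) gives

$$\mathbb E\operatorname{vol}(\mathcal V)=(p/2\pi)^{m/2}c_{m,n}\operatorname{vol}(\mathbb S^n).$$

It also shows that under $\mathcal R$, the matrix $W$ has density $J$ relative to the Gaussian law. Subag (2023) proves that for Kostlan systems $\operatorname{vol}(\mathcal V)/\mathbb E\operatorname{vol}(\mathcal V)\to1$ in $L^2$ as $n\to\infty$, uniformly in $m\le n$. So the $\psi$-marginal of $\mathcal R$ is within $o(1)$ of $\mathbb P$ in total variation.

Call $(\psi,x)$ with $x\in\mathcal V$ *good* if $\psi\in\mathcal E$ and $\|W^+\|\le n^3$. By (G2) and Cauchy–Schwarz, the second condition fails with $\mathcal R$-probability $O(n^{-3/4})$. Good pairs therefore have $\mathcal R$-measure $1-o(1)$. Within distance $n^{-C}$ of a good point, the quantities $H^+$, $\nabla H^+$ and $\nabla\log J$ are bounded by $n^C$.

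For $|\zeta|\le n/\sqrt T$, let $x_\zeta$ be the time-one point of the field $H^+\zeta$, started from a good point $x$. For large $C_1$ it exists and satisfies

$$|x_\zeta-x|\le n^{-k},\qquad\psi(x_\zeta)=\zeta,\qquad\Pi(x_\zeta)=x.$$

In particular, $(x,\zeta)\mapsto x_\zeta$ is injective.

For fixed $\zeta$, this flow adds $\zeta$ to $\psi$ near $x$. It has Jacobian determinant $1+o(1)$ and changes $J$ by a factor $1+o(1)$, uniformly. By the coarea formula, spherical volume in the coordinates $(x,\zeta)$ is

$$(1+o(1))\,\frac{\operatorname{vol}_{\mathcal V}(dx)\,d\zeta}{\sqrt{\det H(x)H(x)^T}}.$$

Inserting (4), and using $(1+1/T)^{m/2}\to1$, we find on this set

$$\tilde Q=(1+o(1))\,\mathcal R(d\psi,dx)\,\mathcal N(\zeta\mid0,I/T)\,d\zeta.$$

The right side has total mass $1-o(1)$. Hence the image of $\tilde Q$ under $\Pi$ is within $o(1)$ of $\mathcal R$ in total variation. Moreover, $\Pi$ moves a point by at most $n^{-k}$ with $\tilde Q$-probability $1-o(1)$.

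The $\psi$-marginals of $\tilde Q$, $\mathcal R$ and $\mathbb P$ are thus all within $o(1)$ of one another. The mean distance between conditional laws is at most twice the distance between joint laws. Since $\mathcal R(\cdot\mid\psi)$ is uniform on $\mathcal V$, the theorem follows. ∎
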